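# Interdependent Defense Games Are PPAD-Complete on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *interdependent defense (IDD) game*, self-interested sites on a network decide whether to invest in security, an attacker chooses a target, and an attack may pass from an unprotected site to a neighbor. Chan, Ceyko and Ortiz solved the single-attack game in $O(n\log n)$ time on every network when investing gives no protection against such transfers, that is, when the transfer vulnerability $\alpha$ equals $1$. We show that every smaller value is intractable. For each fixed rational $\alpha\in[0,1)$, computing an $\epsilon$-approximate Nash equilibrium, with $\epsilon$ given in binary, is *PPAD-complete*. This holds with a single attack, one-hop transfers, equal losses, and a network that is an *oriented tree* (with several sources allowed). High precision is necessary for the result, since we also give a fully polynomial-time approximation scheme for single-attack games on all trees.

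## 1 INTRODUCTION

An airline that screens its own passengers can still be harmed by a bag checked in elsewhere, and a careful network operator can still be reached through a careless customer. Kunreuther and Heal [2003] modeled such situations as *interdependent security (IDS) games*, in which the threat arrives at random. Chan et al. [2012] replaced chance by a player. In their *interdependent defense (IDD) games*, attack probabilities are outputs of the model, so using the model requires computing an equilibrium.

The decisive parameter is the *transfer vulnerability* $\alpha_i$, the probability that a transferred attack gets past the security of site $i$. For a single attack and $\alpha_i=1$ at every site, Chan et al. compute all mixed-strategy Nash equilibria (MSNE) by sorting. For smaller values, which include those of their Internet experiments, they use a learning heuristic without guarantees.

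Trees are the natural place to look for an exact algorithm. When attack probabilities are fixed, any acyclic network can be solved in one pass, because each site responds only to its parents. We show that letting the attacker choose a single target makes trees as hard as general games.

**Related Work.** Kearns and Ortiz [2003] began the algorithmic study of IDS games, and Chan and Ortiz [2014] extended it to investments that reduce transfer risk. The closest results to ours are those of Chan and Ortiz [2015] and Chan et al. [2017]. They show that it is hard to decide whether a given attacker strategy is part of an equilibrium of an IDD game. They also give a fully polynomial-time approximation scheme (FPTAS) for directed trees with a single source. They leave open the complexity of finding one equilibrium. Kaźmierowski and Dziubiński [2023] solve a different network attack model in polynomial time.

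Elkind et al. [2006] solve two-action graphical games on paths and prove PPAD-hardness for constant pathwidth. Deligkas et al. [2020] prove PPAD-hardness for polymatrix games on trees with twenty actions per player. Papadimitriou and Peng [2021] prove it for public goods games on networks with directed cycles. These constructions do not apply here. Our sites have two actions, the model dictates the form and the signs of their payoffs, and the network has no cycles.

We borrow several ideas. We start from the two-dimensional fixed-point problem of Chen and Deng [2009], as do Mehta [2018] and Deligkas et al. [2020]. Our affine gates, and the use of several samples to outvote a bad reading, follow Daskalakis et al. [2009]. Storing many bits in one real number is a device of Siegelmann and Sontag [1995] and Deligkas et al. [2020].

**Our Contribution.** For every fixed rational $\alpha\in[0,1)$, we prove that computing an $\epsilon$-MSNE of a single-attack IDD game on an oriented tree is PPAD-complete when $\epsilon$ is written in binary (Theorem 1). So, unless PPAD has polynomial-time algorithms, $\alpha=1$ is the only common transfer vulnerability for which the problem is tractable, even on trees. We also extend the FPTAS to trees of any orientation (Theorem 2). On trees, time polynomial in $1/\epsilon$ is therefore achievable, while time polynomial in $\log(1/\epsilon)$ would solve all of PPAD.

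The obstacle is that on a tree a value cannot be copied and later recombined. The attacker supplies two global quantities: its equilibrium payoff, which affects every site, and its total attack probability, to which every site contributes. We use the first as a clock and the second as the only output wire. Section 3 turns this into a model of computation. Section 4 builds a subtree with exponentially many resting positions and lets the clock sweep across them. The system can rest only at a position that solves the given fixed-point problem.

## 2 IDD GAMES

Site $i\in[n]$ may invest at cost $C_i$, and loses $L_i$ if it is hit. The attacker pays $C_i^0$ to target $i$ and gains the loss it causes. If $i$ has invested, the attack ends. Otherwise it hits $i$ with probability $\widehat p_i$ and is transferred to $j$ with probability $\widehat q_{ij}$, where $\widehat p_i+\sum_j\widehat q_{ij}\le1$. A transferred attack hits $j$ with probability $\alpha_j$ if $j$ has invested, and with probability $1$ otherwise.

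The network has an edge $i\to j$ when $\widehat q_{ij}>0$. An *oriented tree* is obtained by giving each edge of an undirected tree one direction. All our games satisfy the three standing assumptions of Chan et al. [2012].

**Assumption 1** *The attacker targets at most one site.*

**Assumption 2** *$0<C_i<\widehat p_iL_i$ for every $i$.*

**Assumption 3** *$0<C_i^0<A_i$ for every $i$, where $A_i\equiv\widehat p_iL_i+\sum_j\alpha_j\widehat q_{ij}L_j$.*

Let $u_i$ be the probability that $i$ does *not* invest, and $y_i$ the probability that it is targeted. Give the edge $i\to j$ the *weight* $w_{ij}\equiv(1-\alpha_j)\widehat q_{ij}L_j$, and put

$$D_i\equiv A_i+\sum_jw_{ij}u_j,\qquad R_i\equiv\widehat p_iL_iy_i+\sum_jw_{ji}y_ju_j .$$

We call the last sum the *inflow* of $i$. Targeting $i$ pays the attacker $u_iD_i-C_i^0$, and investing lowers the expected cost of $i$ by $R_i-C_i$. The attacker's best-response payoff is $v\equiv\max\{0,\max_i(u_iD_i-C_i^0)\}$.

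**Definition 1** *A profile is an* $\epsilon$-MSNE *if no player can gain more than $\epsilon$ by deviating. It is* $\epsilon$-well-supported *if, for all $i$,*

$$u_i>0\Rightarrow R_i\le C_i+\epsilon,\qquad u_i<1\Rightarrow R_i\ge C_i-\epsilon,\tag{1}$$

$$y_i>0\Rightarrow u_iD_i-C_i^0\ge v-\epsilon,\qquad v>\epsilon\Rightarrow\textstyle\sum_jy_j=1.\tag{2}$$

The two notions are polynomially equivalent. In an $\epsilon$-MSNE, each player puts probability at most $\sqrt\epsilon$ on actions more than $\sqrt\epsilon$ from optimal. Moving that probability to a best response changes expected payoffs by $O(n\sqrt\epsilon)$ times the largest payoff magnitude. Since expected payoffs are explicit polynomials of degree at most three, finding an $\epsilon$-MSNE is in PPAD [Daskalakis et al., 2006].

## 3 CLOCKED FORESTS

We first isolate a piecewise-linear system that IDD games on trees can simulate.

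**Definition 2** *A* clocked forest *is a forest whose vertices are real variables, together with a* clock *$t\in[0,1]$ that is not a vertex. Each vertex is a* level *or a* force*, and ranges over a rational interval. Every edge joins a level to a force. Each level $a$, each force $f$ and the clock have a* drive*:*

$$g_a=c_a+d_aa+\sum_{f\sim a}J_{af}f-H_a,\qquad g_f=c_f+\lambda_ft-\sum_{a\sim f}J_{fa}a,\qquad g_t=c_t+\sum_f\beta_ff .$$

*All coefficients are rational, and $d,J,\lambda,\beta\ge0$. The term $H_a$ is zero except at designated* spiked *levels. A spiked level has range $[0,1]$, and its $H_a$ is a further unknown subject to*

$$\eta/4\le H_a\le 1/2,\qquad a<2\eta\Rightarrow H_a\ge1/6,\qquad a>\eta/\gamma\Rightarrow H_a\le\gamma,\tag{3}$$

*for given rationals $\eta,\gamma\in(0,1)$. In a* solution*, every variable with positive drive is at the top of its range, and every variable with negative drive is at the bottom.*

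### 3.1 SIMULATION BY IDD GAMES

**Proposition 1** *Fix a rational $\alpha\in[0,1)$. Finding a solution of a clocked forest reduces in polynomial time to finding an $\epsilon$-MSNE, with $\epsilon$ in binary, of an IDD game satisfying Assumptions 1–3. In this game all $\alpha_i$ equal $\alpha$, all $L_i$ are equal, all $\widehat p_i$ are equal, and the network is an oriented tree with no directed path of three edges.*

*Proof.* Rescale every range to $[0,1]$ by an increasing affine map. This preserves the sign conditions on the coefficients.

*Approximate solutions suffice.* Each requirement on a solution is a weak linear inequality or a disjunction of two, such as "$a\le0$ or $g_a\ge0$". Suppose a point meets every requirement up to $\epsilon_0$. Select from each disjunction an inequality that it meets up to $\epsilon_0$, and minimize the largest violation by linear programming. The optimum is a rational whose length is polynomial in that of the forest. For a suitable $\epsilon_0=2^{-\mathrm{poly}}$ it is therefore zero, and we obtain an exact solution.

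We take $H_a=\eta/(2(\eta+a))$, which satisfies (3). We then make two modifications, which together change each drive by at most $\epsilon_0/2$. First, make every $d_a$, every $\lambda_f$ and both coefficients on every edge positive. Second, replace $d_aa$ by $d_aQ-d_aQ^2/(Q+a)$ for a large $Q$. Each level now has drive

$$g_a=c_a+\sum_fJ_{af}f-\sum\frac{h}{\theta+a},\qquad c_a>0,\tag{4}$$

where the last sum has one or two terms, each with $h,\theta>0$. Because the graph is a forest, we can choose positive rationals $E_a,E_f$ of polynomial length with $E_aJ_{af}=E_fJ_{fa}$ on every edge.

*Scales and site types.* Let $\sigma>0$, and put $\mu=\sigma^3$, $\nu=\sigma^4$ and $\epsilon=\sigma^5$. In this proof $O(\cdot)$ hides factors of size $2^{\mathrm{poly}}$ that do not depend on $\sigma$. We choose $\sigma=2^{-\mathrm{poly}}$ last, small enough for all the estimates below, and consider an $\epsilon$-well-supported profile.

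Every site has $\widehat p_iL_i=1$, and we specify edges by their weights. With $\kappa=\alpha/(1-\alpha)$, we have $D_i=1+\sum_jw_{ij}(\kappa+u_j)$. A *passive* site has no children and has $C_i^0=3/4$. An *exposed* site has $C_i^0=1/4$.

Every site will have $C_i^0\ge1/4$. Thus $y_i>0$ implies $u_i>0$ by (2), and so $y_i\le C_i+\epsilon$ by (1). Apart from the passive sites and the three anchors defined next, every site will have $C_i=O(\mu)$.

*Anchors.* The anchors are isolated sites. The *low* anchor has $C^0=C=1/2$. The two *high* anchors have $C^0=1/2-\sigma$ and $C=Y/2$, where $Y=1+O(\mu)$ is fixed below.

If $v<1/2$, all three anchors have $u_i<1$. By (1) they then receive probability at least $3/2-O(\mu)$, which is impossible. So $v\ge1/2$. It follows that passive sites are never targeted and that $\sum_iy_i=1$. If $v>1/2+\sigma+\epsilon$, no anchor is targeted either, and $\sum_iy_i=O(\mu)$, which is also impossible. We define
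$$t=\min\{1,(v-1/2)/\sigma\}.$$

An exposed site has $u_iD_i\le v+1/4$, hence $u_i<1$. If its inflow is less than $C_i-\epsilon$, then (1) forces $y_i>0$, and so

$$u_iD_i=3/4+O(\sigma),\qquad y_i=C_i-\text{inflow}+O(\epsilon).\tag{5}$$

*Springs.* Given a passive site $a$ and numbers $h,\theta>0$, we attach to $a$ a subtree called an $(h,\theta)$-*spring*. It receives total attack probability $O(\nu)$, and contributes to $R_a$ the amount

$$\nu\left(\frac{h}{\theta+u_a}+O(\sigma)\right).\tag{6}$$

Let $\theta_0=1+\kappa$. If $\theta\ge\theta_0$, the spring is one exposed parent $m$ with $w_{ma}=1/(\theta-\kappa)$ and $C_m=4\nu h/3$. Then $D_m=w_{ma}(\theta+u_a)$, and (5) gives (6).

If $\theta<\theta_0$, we recurse. Put

$$\theta'=\theta+\frac{\theta}{2\theta_0},\quad h'=\frac{h}{\theta_0-\theta},\quad B=\tfrac43(\theta_0+1)(\theta_0-\theta),\quad b=\theta_0+1-\theta',\quad c=\frac{2h'}{\theta'}.$$

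Note that $b>1/2$. Add three sites:

- a passive site $e$ with $C_e=\nu c$, carrying an $(h',\theta')$-spring;
- an exposed site $m$ with $w_{ma}=1$ and $C_m=B\nu c$;
- a site $r$ with $w_{re}=1/(4b)$, $w_{rm}=B/(4b)$, $C_r=\mu$ and $C_r^0=A_r-1/4$.

Write $z=y_ru_r/(4b\nu)$. The inflow of $m$ is $B\nu z$, and

$$D_m=\theta_0+u_a,\qquad R_e=\nu\Big(z+\frac{h'}{\theta'+u_e}+O(\sigma)\Big),\qquad D_r-C_r^0=\frac14+\frac{Bu_m+u_e}{4b}.$$

Define
$$e^*=b-\frac{3B}{4(\theta_0+u_a)}=\frac{(\theta_0+1)(\theta+u_a)}{\theta_0+u_a}-\theta'.$$
As $u_a$ goes from $0$ to $1$, $e^*$ increases from $\theta/(2\theta_0)$ to $1-\theta/(2\theta_0)$.

If $y_r>0$, then (2) gives $Bu_m+u_e\ge b-O(\sigma)$. Since $u_mD_m\le3/4+O(\sigma)$, we get $u_e\ge e^*-O(\sigma)>0$. Then (1) at $e$ gives $z\le c-h'/(\theta'+1)+O(\sigma)$. This last bound also holds if $y_r=0$. In either case, therefore, (5) applies to $m$.

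If $y_r>0$, we also have $u_r\ge1/(2D_r)$. So $y_r=O(\nu)<C_r-\epsilon$, and hence $u_r=1$. Now $D_r-C_r^0\le v$ gives $u_e\le e^*+O(\sigma)<1$, and (1) at $e$ gives $z\ge c/2-O(\sigma)>0$.

Thus $y_r>0$, and $u_e=e^*+O(\sigma)$ lies strictly between $0$ and $1$. It follows that $c-z=h'/(\theta'+e^*)+O(\sigma)$. By (5), the contribution to $R_a$ is

$$y_mu_m=\nu\left(\frac{3Bh'}{4(\theta_0+u_a)(\theta'+e^*)}+O(\sigma)\right),$$

which is (6). The recursion has polynomial depth, because $\theta$ grows by a fixed factor at each step. Its numbers therefore have polynomial length, and the hidden factors remain $2^{\mathrm{poly}}$.

*Forces.* Each level $a$ becomes a passive site, and we read its value as $a=u_a$. Each force $f$ becomes a site with an edge to each adjacent level, and with

$$w_{fa}=\frac{\sigma J_{fa}}{\lambda_f},\qquad C_f=\mu E_f\lambda_f,\qquad C_f^0=A_f-\frac12+\frac{\sigma c_f}{\lambda_f}.$$

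We read its value as $f=\max\{0,1-y_f/C_f\}$.

The site $f$ has one more edge, of weight $\omega_f=1+\beta_f/(E_f\lambda_f)$, to a new exposed site $m$ with $C_m=2\omega_fC_f$. We call $m$ the *meter* of $f$. The meter has an edge of weight $\sigma^{-2}$ to a new passive site with investment cost $1/2$. That site has inflow $O(\sigma)$ and does not invest, so $u_m\le\sigma^2$. Consequently

$$v+C_f^0-D_f=\frac{\sigma}{\lambda_f}\big(g_f+O(\sigma)\big).$$

If $f<1$, then $y_f>0$, and (2) gives $g_f\le O(\sigma)$ and $u_f=1-O(\sigma)$. If $f>\sigma$, then $y_f<C_f-\epsilon$, so $u_f=1$ and $g_f\ge-O(\sigma)$. These are the requirements on $f$, up to $O(\sigma)$. In every case, $y_fu_f=C_f(1-f+O(\sigma))$.

*Levels.* Attach to $a$ an $(E_ah,\theta)$-spring for each term of the last sum in (4), and set $C_a=\nu E_a(c_a+\sum_fJ_{af})$. Since $w_{fa}C_f=\nu E_aJ_{af}$, we get
$$C_a-R_a=\nu E_a(g_a+O(\sigma)).$$
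So (1) gives the requirements on $a$, up to $O(\sigma)$.

*The clock.* By (5), a force and its meter together receive probability
$$C_f(1-f)+\omega_fC_f(1+f)+O(\nu)=(1+\omega_f)C_f+\mu\beta_ff+O(\nu).$$
Set $Y=1-\sum_f(1+\omega_f)C_f+\mu c_t$. The anchors then receive $Y-\mu(g_t+O(\sigma))$ in total.

If $t>\sigma$, the low anchor is not targeted, so this total is at most $Y+2\epsilon$ and $g_t\ge-O(\sigma)$. If $t<1$, both high anchors have $u_i<1$, so the total is at least $Y-2\epsilon$ and $g_t\le O(\sigma)$. For small $\sigma$, all requirements of the original forest now hold up to $\epsilon_0$.

*Assembly.* The network built so far is an oriented forest whose directed paths have at most two edges. Fix a childless site in one component, and add an edge to it from a parentless site of each other component. This gives a tree with the same bound on paths. If the new weights are small enough, a sufficiently accurate equilibrium of the new game yields an $\epsilon$-well-supported profile of the old one.

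Finally, take $L_i=L=\max_k\big(1+\sum_jw_{kj}/(1-\alpha)\big)$, $\widehat p_i=1/L$ and $\widehat q_{ij}=w_{ij}/((1-\alpha)L)$. These are valid probabilities. Every site has $0<C_i<1$ and $0<C_i^0<A_i$, as Assumptions 2 and 3 require. ∎

### 3.2 COMPUTING IN A FOREST

From now until the end of Section 4, all claims concern exact solutions of a clocked forest.

A force $f$ can *read* a level $a$ without affecting it, through an edge with $J_{af}=0$. A *module* is a subtree with a designated output level. To avoid cycles, the inputs of a gate must come from separate subtrees. A module that depends only on $t$ can be duplicated, and each use of such a module means a fresh copy. We use three simple gates.

- *Affine gate.* Take a force $f\in[-1,1]$ and a level $o$, with $g_o=f$ and $g_f=c+\lambda t-\sum_ic_ia_i-o$, where $\lambda,c_i\ge0$. Then $o$ equals $c+\lambda t-\sum_i c_ia_i$, clipped to the range of $o$. Indeed, a smaller $o$ would drive $f$, and hence $o$, to the top, and a larger one would drive both to the bottom. This gate can negate, so from now on inputs may enter the drive of a force with either sign.
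- *Median gate.* Take forces $f_1,f_2,f_3\in[0,1]$ with $g_{f_j}=a_j-o$. Give the level $o$ a range containing those of the inputs, and the drive $f_1+f_2+f_3-3/2$. By the same argument, $o$ is the median of $a_1,a_2,a_3$.
- *Test.* We write $[a>b]$ for a force in $[0,1]$ with drive $a-b$. It equals $1$ if $a>b$ and $0$ if $a<b$.

A nonlinear map with a single input needs more care, because that input may be read only once.

**Lemma 1** *Let $o_1<\dots<o_R$ be rationals more than $4/5$ apart. There is a* remainder gate *that reads its input $a$ once and outputs $a-o_j$ whenever $|a-o_j|<1/5$.*

*Proof.* Let $m_0=o_1-1$ and $m_R=o_R+1$, and let $m_j=(o_j+o_{j+1})/2$ for $0<j<R$. Put $W=m_R-m_0+1$. Take levels $X\in[m_0,m_R]$ and $x\in[-1/5,1/5]$, and forces $\phi\in[-W,W]$ and $k_1,\dots,k_R\in[0,1]$, with

$$g_\phi=a-X-x,\quad g_x=\phi,\quad g_{k_l}=o_l-X,\quad g_X=\phi+X-m_R+\sum_l(m_l-m_{l-1})k_l .$$

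The output is $x$. Suppose that $|a-o_j|<1/5$. If $\phi=W$, both levels are at the top and $g_\phi<0$, a contradiction. Likewise $\phi\ne-W$. So $X+x=a$. This gives $m_{j-1}<X<m_j$, and hence $g_X=0$.

If $X>o_j$, then $g_X=\phi+X-m_j$, so $\phi>0$. Then $x=1/5$ and $X=a-1/5<o_j$, a contradiction. The case $X<o_j$ is symmetric. ∎

**Lemma 2** *Suppose a circuit with $G$ NAND gates computes a binary fraction $\Psi\in[0,1]$ from digits $a_1,\dots,a_m\in\{0,1,2\}$. There is a module of polynomial size that reads one input and behaves as follows. If the input is $\sum_ka_k32^{1-k}+\Delta$ and $32^{m+G}|\Delta|\le1/10$, then the output is $\Psi+32^{m+G}\Delta$.*

*Proof.* Arrange cells in a row: the $m$ digits, then the gates in topological order, then one output cell. Gate cells and the output cell start at $0$. Process the first $m+G$ cells in order.

A digit cell supplies the indicator bits of its value. A gate cell supplies the bit $1$ exactly when its content is less than $2$. Add each supplied bit to the cell of every gate that uses it. If it is an output bit, also add it to the output cell with its binary weight. All contents stay in $[0,2]$, and each cell holds $0$, $1$ or $2$ when it is processed.

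Just before step $j$, encode the contents $c_l$ as $X_j=\sum_{l\ge j}c_l32^{j-l}$. The additions made in step $j$ depend only on $c_j$. On this scale they amount to a number $\pi_j(c_j)\in[0,2/31]$. Thus
$$X_{j+1}=32\big(X_j-(c_j-\pi_j(c_j))\big),$$
and the quantity being multiplied by $32$ lies in $[0,2/31]$.

So step $j$ is a remainder gate for the three points $d-\pi_j(d)$, $d\in\{0,1,2\}$, followed by multiplication by $32$. Each step multiplies the error by $32$. Since $2/31+1/10<1/5$, Lemma 1 applies throughout. ∎

A remainder gate is unreliable between its windows, so we do not use it to extract the binary digits of $t$. We extract those of a Cantor function of $t$ instead.

Put $r_1=t$. If $r_k\le1/8$, bit $k$ is $0$ and $r_{k+1}=8r_k$. If $r_k\ge7/8$, bit $k$ is $1$ and $r_{k+1}=8r_k-7$. At the first index $k^*$ where neither holds, if there is one, bit $k^*$ is $1$ and all later bits are $0$. The *time* $\tau\in[0,1]$ is the number with these binary digits. Note that $t=0$ gives $\tau=0$, and $t=1$ gives $\tau=1$.

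**Lemma 3** *(a) For every $m$ there are three* readings*, each consisting of $m$ modules of size $\mathrm{poly}(m)$ that depend only on $t$. In any solution, at least two readings consist of bits $b_k\in\{0,1\}$ with $|\sum_kb_k2^{-k}-\tau|\le2^{-m}$.*

*(b) Let $F:[0,1]\to[-1,1]$ be computable in polynomial time, with Lipschitz constant $2^{\mathrm{poly}}$. For any $\zeta=2^{-\mathrm{poly}}$, there is a module of polynomial size that depends only on $t$ and outputs $F(\tau)$ to within $\zeta$.*

*Proof.* (a) Write $\mathrm{clip}$ for clipping to $[0,1]$. Obtain $r_{k+1}$ from $r_k$ by a remainder gate for $\{1/16,15/16\}$, followed by $x\mapsto\mathrm{clip}(8x+1/2)$. This computes $\mathrm{clip}(8r_k)$ on $[0,1/4]$ and $\mathrm{clip}(8r_k-7)$ on $[3/4,1]$. The chain is therefore correct up to $r_{k^*}$. Its later outputs are all $1$ if $r_{k^*}\le1/4$, and all $0$ if $r_{k^*}\ge3/4$.

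Choose disjoint closed intervals $I_1,I_2,I_3\subset(1/8,1/4)$. Let $U_j$ be the clipped affine function that rises from $0$ to $1$ on $I_j$, and let $U$ do the same on $[3/4,7/8]$. Reading $j$ is

$$b_k=\mathrm{clip}\Big(U_j(r_k)-\sum_{l<k}\mathrm{clip}\big(U_j(r_l)-U(r_l)\big)\Big).$$

The bits before $k^*$ are correct, and all bits are correct if $k^*$ does not exist. From $k^*$ on, the bits are $011\ldots1$ if $r_{k^*}$ is to the left of $I_j$, and $100\ldots0$ if it is to the right. Both give error at most $2^{-m}$. At most one $I_j$ contains $r_{k^*}$.

(b) Take $m$ large enough, evaluate $F$ on each reading by Lemma 2, and take the median. ∎

## 4 HARDNESS ON TREES

### 4.1 THE PAIR-FLIP PROBLEM

Let $N=2^{\ell+1}-1$, and let $T$ be even. A circuit assigns *labels* $\Lambda(i,r)\in\{\pm1\}$ to $i\in[N]$ and $0\le r\le T$, with $\Lambda(\cdot,0)=+1$ and $\Lambda(\cdot,T)=-1$. *Round* $r$ leads from $\Lambda(\cdot,r-1)$ to $\Lambda(\cdot,r)$.

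The *pairs* of round $r$ are the sets $\{i,i+1\}\subset[N]$ with $i\equiv r\pmod 2$. A pair is *good* if its members have equal labels before the round and equal labels after it. A *defect* is an $(i,r)$ such that the label of $i$ changes in round $r$ although $i$ is in no good pair of that round.

**Proposition 2** *Finding a defect is PPAD-hard.*

*Proof.* We use the following theorem of Chen and Deng [2009]. Suppose a circuit colors $\{0,\dots,K\}^2$ with three colors, using color 1 on the left side, color 2 on the rest of the bottom side, and color 3 on the rest of the boundary. Then it is PPAD-hard to find a unit square whose corners show all three colors.

Replace the colors by the vectors $(1,0)$, $(0,1)$ and $(-1,-1)$, and interpolate bilinearly to a field $V$. Each $V_j$ is $2$-Lipschitz in each coordinate. On a unit square that misses a color, $\|V\|_\infty\ge1/3$.

Sample $V$ on a grid of mesh at most $1/100$, with columns $i\in[N]$ and rows $0\le y\le T/2$. Let $\chi_j(i,y)$ be the sign of $V_j$. Break ties so that $\chi_1$ is $+1$ on the first column and $-1$ on the last, and $\chi_2$ is $+1$ on the first row and $-1$ on the last.

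Let $i^*$ be the largest odd number at most $i$ if $\chi_1(i,y)=+1$, and the largest even number at most $i$ otherwise. Define

$$\Lambda(i,2y)=\chi_2(i^*,y),\qquad \Lambda(i,2y+1)=\begin{cases}\Lambda(i,2y+2)&\text{if }\chi_1(i,y)=+1,\\ \Lambda(i,2y)&\text{otherwise.}\end{cases}$$

Consider a defect $(i,r)$ with $r\in\{2y+1,2y+2\}$, and the samples in columns $i-1,i,i+1$ of rows $y$ and $y+1$. If $\chi_2$ were constant on them, the label of $i$ would not change.

If $\chi_1$ were constant on them, the boundary conditions would give $\{i^*,i^*+1\}\subset[N]$. These two indices would have equal labels at each of $2y$, $2y+1$ and $2y+2$. Their labels could change only in the round with the parity of $i^*$, in which they form a good pair.

So neither sign is constant. Hence $\|V\|_\infty\le6/100$ at the sample $(i,y)$, and a unit square containing that sample shows all three colors. ∎

### 4.2 THE COMB AND THE SPIKE

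The *comb* has levels $x_1,\dots,x_\ell,s,\bar s\in[-1,1]$ and forces $\phi\in[-4,4]$ and $\psi\in[-2,2]$. Two further forces $f^+,f^-\in[0,1]$, defined below, act on it. The drives are

$$g_{x_k}=\phi+8^{-k}x_k,\qquad g_\phi=-\bar s-\sum_k32^{-k}x_k,$$
$$g_{\bar s}=\phi+\psi+f^-,\qquad g_\psi=-s-\bar s,\qquad g_s=\psi+f^+ .$$

For a word $\pi$, put $S(\pi)=\sum_k32^{-k}\pi_k$. Also put $\rho_k=\sum_{l=k+1}^{\ell}32^{-l}$. A value $S(\xi)$ with $\xi\in\{-1,0,1\}^\ell$ is *clean*. We group the clean values into *posts* of two kinds:

- the points $S(\pi)$, for $\pi\in\{\pm1\}^\ell$;
- the intervals $[S(\pi)-\rho_k,S(\pi)+\rho_k]$, for $1\le k\le\ell$ and $\pi\in\{\pm1\}^{k-1}$.

From left to right the two kinds alternate, beginning and ending with the first kind. Number the posts $1,\dots,N$. *Gap $i$* is the open interval between posts $i$ and $i+1$. The even gaps are the intervals

$$\big(S(\pi)+\rho_k,\ S(\pi)+32^{-k}-\rho_k\big),\qquad \pi\in\{\pm1\}^{k-1},\tag{7}$$

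and the odd gaps are their reflections in $0$. Every gap has length at least $32^{-\ell}$.

**Lemma 4** *In any solution, $s=-\bar s=S(x)$ and $\phi=f^+-f^-$. In particular $|s|<1/31$. Moreover:*

*(a) $s$ is within $8^\ell|\phi|$ of a clean value.*

*(b) If $\phi\ge1/6$, then $s$ is post $N$. If $\phi\le-1/6$, then $s$ is post $1$.*

*(c) If $s$ is in an even gap, then $\phi<0$. If $s$ is in an odd gap, then $\phi>0$.*

*Proof.* If $\psi=2$, we get in turn $s=1$, $\bar s=-1$, $\phi=4$ and $g_{\bar s}>0$, a contradiction. If $\psi=-2$, we get $s=-1$, $\bar s=1$, $\phi=-4$ and $g_{\bar s}<0$, again a contradiction. If $\phi=\pm4$, then $\bar s=\pm1$, and $g_\phi$ has the sign opposite to $\phi$.

So both forces are interior, which gives $s=-\bar s=S(x)$. Then $s$ and $\bar s$ are interior, which gives $\phi=f^+-f^-$.

Each $x_k$ is $\pm1$ or $-8^k\phi$, which proves (a). If $|\phi|>1/8$, every $g_{x_k}$ has the sign of $\phi$, which proves (b).

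For (c), by symmetry it suffices to show that $\phi\ge0$ keeps $s$ out of the gap (7). When $\phi\ge0$, each $x_j$ lies in $[-1,0]\cup\{1\}$. If $x_j=\pi_j$ for all $j<k$, then $x_k\le0$ puts $s$ to the left of the gap, and $x_k=1$ puts it to the right.

Otherwise, let $j<k$ be the first index with $x_j\ne\pi_j$, and put $P=S(\pi_1\ldots\pi_j)$. The gap lies inside $(P-\rho_j,P+\rho_j)$. There are three cases.

- If $\pi_j=1$, then $x_j\le0$, so $s\le P-32^{-j}+\rho_j\le P-\rho_j$.
- If $\pi_j=-1$ and $x_j\ge-1/2$, then $s\ge P+32^{-j}/2-\rho_j\ge P+\rho_j$.
- If $\pi_j=-1$ and $-1<x_j<-1/2$, then $\phi>8^{-j}/2$. All later $x_l$ therefore equal $1$, and $s\ge P+\rho_j$. ∎

A *spike* pushes $s$ upward, but only near a position that we control. It reads two inputs: a position $\tilde p$ with $|\tilde p|\le1/3$, and a switch $\tilde z$. It consists of forces $f,k\in[0,1]$ and a spiked level $e$, with $\eta\le1/10$ and

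$$g_f=\tilde p+\eta-s-e,\qquad g_e=f+k-H_e,\qquad g_k=\tilde z-e .$$

**Lemma 5** *(a) If $\tilde z\ge1/2$, then $f=0$. (b) If $|s-\tilde p|>\eta/\gamma$, then $f\le\gamma$. (c) If $\tilde z<0$ and $|s-\tilde p|<\eta$, then $f\ge1/6$.*

*Proof.* If $f>0$, then $g_f\ge0$, so $e<1/2$. Hence $g_e\le0$, that is, $f+k\le H_e\le1/2$. Under the hypothesis of (a), $e<1/2$ would also force $k=1$. This proves (a).

If $f>\gamma$, the same inequality shows that $f$ is interior and that $H_e>\gamma$. Thus $s-\tilde p=\eta-e$, and $e\le\eta/\gamma$ by (3). This proves (b).

In (c) we have $k=0$. Suppose that $f<1/6$. Then $g_f\le0$, so $e>0$, and hence $f\ge H_e>0$. Now $g_f\ge0$ gives $e<2\eta$, so $f\ge H_e\ge1/6$, a contradiction. ∎

The force $f^+$ is the force $f$ of a spike attached to $s$. The force $f^-$ is that of a second spike, with $\bar s$ in place of $s$.

### 4.3 THE REDUCTION

Fix a labeling $\Lambda$, and put $\delta=32^{-\ell}/10$.

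**The head.** Round $r$ occupies the times $\tau\in[(r-1)/T,r/T]$. A *head* $p(\tau)$ moves linearly from $-1/4$ to $1/4$ in odd rounds, and back in even rounds.

During round $r$, the *current label* of a clean value in post $i$ is $\Lambda(i,r-1)$ until the head passes that value, and $\Lambda(i,r)$ afterwards. Let $r_L$ be the odd member of $\{r-1,r\}$ and $r_R$ the even member. The current label is then $\Lambda(i,r_L)$ to the left of the head and $\Lambda(i,r_R)$ to its right.

**Zones and controls.** In round $r$, each good pair has a *pair zone*: the convex hull of its two posts, widened by $3\delta$ on each side. Each remaining post has a *single zone*: the post widened by $3\delta$ on each side. Zones are at least $4\delta$ apart and lie in $(-1/8,1/8)$.

We define four functions $\Lambda^L,\Lambda^R,z^+,z^-$ of $\tau$, with values in $[-1,1]$.

- While the head is in the zone containing post $i$, put $\Lambda^L=\Lambda(i,r_L)$ and $\Lambda^R=\Lambda(i,r_R)$. This is well defined in a pair zone, because the pair is good.
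- Put $z^+=-1$ in the pair zones of odd rounds, and $z^+=1$ in all other zones. Define $z^-$ in the same way with even rounds.
- At the ends of each round, put $\Lambda^L=\Lambda^R=0$ and $z^\pm=1$. At all remaining times, interpolate linearly.

These functions are $O(T/\delta)$-Lipschitz. They are computable in polynomial time, since only the posts next to the head and their partners matter.

**Votes.** Choose $m$ with $T2^{-m}\le\delta/4$, so that the head moves at most $\delta/8$ in time $2^{-m}$. For each of the three readings of Lemma 3(a), form

$$32s+\sum_{k\le\ell}32^{1-k}+\sum_{k\le m}b_k32^{1-\ell-k}.$$

If $s=S(\xi)$ is clean and the reading is valid, this number encodes the digits $\xi_k+1$ followed by the bits $b_k$. Apply Lemma 2 to a circuit that outputs $1$ if the current label of $S(\xi)$ at the time read is $+1$, and $0$ otherwise. The *vote* of the reading is $2[\text{output}>1/2]-1$, which always lies in $[-1,1]$.

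Now choose $\gamma=2^{-\mathrm{poly}}$ so small that $8^\ell\gamma\le\delta/8$, and that an error of $8^\ell\gamma$ in $s$ is within the tolerance of Lemma 2 for these three modules. Put $\eta=\gamma\delta/4$ and $\zeta=\eta/4$. Every function of $\tau$ used below is supplied to within $\zeta$ by its own module from Lemma 3(b).

**Spikes and override.** The spike on $s$ reads position $p$ and switch $z^+$. The spike on $\bar s$ reads position $-p$ and switch $z^-$.

Near the head, $s$ need not be clean, so the votes may be wrong. To override them, put

$$\Omega^L=\Big[s>p-\tfrac{\delta}{2}(1+\Lambda^L)\Big]+\Big[p-\tfrac\delta2(1-\Lambda^L)>s\Big]-1,$$
$$\Omega^R=\Big[s>p+\tfrac\delta2(1-\Lambda^R)\Big]+\Big[p+\tfrac\delta2(1+\Lambda^R)>s\Big]-1 .$$

The term $\Omega^L$ vanishes unless $s\in[p-\delta-\zeta,p+\zeta]$. When $\Lambda^L=\pm1$, we have $\Lambda^L\Omega^L\ge0$ for every $s$, and $\Omega^L=\Lambda^L$ for $s\in(p-\delta+\zeta,p-\zeta)$. The mirror statements hold for $\Omega^R$. The drive of the clock is

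$$g_t=(\text{sum of the three votes})+4(\Omega^L+\Omega^R).$$

This is a constant plus a nonnegative combination of forces. Each vote, each of the four override tests, and each spike meets the comb in one edge and uses its own clock modules. We have therefore built a clocked forest of polynomial size.

**Proposition 3** *Every solution of this clocked forest yields a defect in polynomial time.*

*Proof.* Take a solution, with time $\tau$ in round $r$ and head $p=p(\tau)$.

*Step 1: $|s-p|\le\delta/2$.* Suppose not. Since $\eta/\gamma=\delta/4$, Lemma 5(b) gives $f^\pm\le\gamma$. By Lemma 4(a), $s$ is within $8^\ell\gamma\le\delta/8$ of a clean value $s^*$. Let $\Lambda^*$ be the current label of $s^*$.

Since $|s^*-p|>3\delta/8$, this label is the same at all times within $2^{-m}$ of $\tau$. So at least two votes equal $\Lambda^*$. If $|s-p|>2\delta$, both override terms vanish. Otherwise the head is in the zone containing $s^*$. One override term then vanishes, and the other is zero or has the sign of $\Lambda^*$. In both cases $g_t$ has the sign of $\Lambda^*$.

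If $\Lambda^*=+1$, then $t=1$ and $\tau=1$, when all current labels are $-1$. If $\Lambda^*=-1$, then $t=0$ and $\tau=0$, when all current labels are $+1$. Both are contradictions.

So $|s-p|\le\delta/2$. In particular $|p|<1/8$, which implies $0<t<1$ and $g_t=0$. We now assume that $r$ is odd, so that $z^-=1$ and $\phi=f^+\ge0$. The even case is the mirror image, with $f^-$ and post $1$ in place of $f^+$ and post $N$.

*Step 2: the head is in a zone.* Otherwise $s$ and $p$ lie in the same gap $i$. Since $\phi\ge0$, Lemma 4(c) shows that $i$ is odd and $\phi>0$. So $\{i,i+1\}$ is a pair of round $r$. It is not good, since the head is in no zone. Both posts therefore have single zones, and $z^+=1$ between them. Lemma 5(a) gives $\phi=0$, a contradiction.

*Step 3: the zone is not a pair zone.* In a pair zone, $z^+=-1$. If $|s-p|\le\zeta$, Lemma 5(c) gives $\phi\ge1/6$, so $s$ is post $N$. But post $N$ is unpaired in odd rounds, so it is more than $\delta$ from the head, contrary to Step 1. If instead $\zeta<|s-p|\le\delta/2$, then $\Omega^L+\Omega^R=\pm1$. Hence $|g_t|\ge1$, contrary to $g_t=0$.

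*Step 4: the zone gives a defect.* The head is thus in the single zone of some post $i$. Both switches equal $1$, so $\phi=0$ and $s$ is clean. By Step 1, $s$ lies in post $i$.

Suppose that $\Lambda(i,r-1)=\Lambda(i,r)=\Lambda^*$. The two valid readings fall in round $r$, because $|p|<1/8$, so both vote $\Lambda^*$. Also $\Lambda^L=\Lambda^R=\Lambda^*$. Hence $\Lambda^*g_t\ge1$, a contradiction.

So $(i,r)$ is a defect. We obtain $i$ from $s$, and $r$ from the first $m$ bits of $\tau$. ∎

Propositions 1–3, with the membership in PPAD noted in Section 2, give our main result.

**Theorem 1** *Fix a rational $\alpha\in[0,1)$. Given $\epsilon>0$ in binary and an IDD game that satisfies Assumptions 1–3 and has $\alpha_i=\alpha$ for all $i$, computing an $\epsilon$-MSNE is PPAD-complete. It remains so when all $L_i$ are equal, all $\widehat p_i$ are equal, and the network is an oriented tree with no directed path of three edges.*

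## 5 COMPUTING APPROXIMATE MSNE ON TREES

Our reduction uses exponentially small $\epsilon$. We now show that inverse-polynomial accuracy is tractable. The algorithm extends the dynamic program of Chan and Ortiz [2015] to any number of sources, using partial sums in the manner of Ortiz and Irfan [2017]. Let $L^0=\max_i(\widehat p_iL_i+\sum_j\widehat q_{ij}L_j)$.

**Theorem 2** *Consider IDD games that satisfy Assumptions 1–3, with arbitrary $\alpha_i$, and whose underlying undirected graph is a forest. In time polynomial in the input size and $1/\epsilon$, one can compute a profile in which site $i$ can gain at most $\epsilon L_i$ by deviating, and the attacker at most $\epsilon L^0$.*

*Proof.* Divide $R_i$ and $C_i$ by $L_i$, and divide $D_i$, $C_i^0$ and $v$ by $L^0$. Each of $R_i$ and $u_iD_i$ is now a sum of at most $n$ monomials. Each monomial has degree at most two, has a coefficient in $[0,1]$, and involves only $i$ and at most one neighbor.

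Treat $v$ as an unknown in $[0,1]$, and restrict $v$ and all $u_i,y_i$ to multiples of $1/M$. Round each monomial down to such a multiple. Call an assignment *acceptable* if it meets two requirements:

- With the rounded monomials and tolerance $4n/M$, it satisfies (1), the first implication in (2), and $u_iD_i-C_i^0\le v$, for all $i$.
- It has $\sum_iy_i\le1$, and $\sum_iy_i\ge1-n/M$ if $v>0$.

Rounding down an exact MSNE gives an acceptable assignment. Conversely, take an acceptable assignment and put the unused probability on not attacking. Then no player can gain more than $O(n/M)$, so $M=O(n/\epsilon)$ suffices.

To find an acceptable assignment, try each $v$ and root each tree arbitrarily. At site $i$, merge the subtrees below $i$ one at a time. Record the achievable values of five quantities: $u_i$, $y_i$, the partial sums of $R_i$ and of $u_iD_i$, and the total attack probability used so far. When a subtree is merged, all neighbors of its root have values, so that root's conditions can be checked. Check the root of each whole tree last, and combine the trees by their total attack probabilities. Every table has size polynomial in $n$ and $M$. ∎

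**Remaining cases.** The trees in Theorem 1 have many sources, and the reduction needs sites with several parents. Whether high-precision equilibria can be computed in polynomial time on single-source trees, or on directed chains, remains open.
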